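\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E\,}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\La}{\Lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fr}{\operatorname{frac}}

\newtheorem{theo}{Theorem}
\newtheorem{lemo}{Lemma}
\newtheorem{coro}{Corollary}

\title{On distribution-free large deviation bounds for self-normalized sums of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sum $W_n$ of $n$ i.i.d.\ vectors in a separable Banach space, self-normalized by the $p$th powers of their norms, $p>1$. We prove a Chernoff-type bound for $\pr(W_n\in B)$ that holds for every distribution, every $n$ and every Borel set~$B$, with constants independent of the space. Its exponent is, up to a factor $1-\ep$, the entropy cost of moving $W_n$ into a neighborhood of~$B$. The width of the neighborhood has the order of a Rademacher average $\rho_n$, which is at most $n^{-1/2}$ in a Hilbert space with $p=2$. This order is optimal in every infinite-dimensional space. A matching lower bound holds for sets stable under outward dilations. For general sets at distance at least a large multiple of $\rho_n$ from the origin, we obtain two-sided bounds, with wider neighborhoods and an iterated logarithm error term, by adding an integrality constraint that accounts for big jumps. As a consequence of the upper bound, $W_n$ satisfies the full large deviation principle for every distribution in every separable Banach space.

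\medskip
{\em AMS Mathematics Subject Classification:} 60F10, 60B12, 60E15, 60G50.

\medskip
{\em Key words and phrases:} self-normalized sums, multivariate large deviations, moderate deviations, relative entropy, dimension-free bounds, big jumps.
\end{abstract}

\section{Introduction}
\label{S1}

Consider independent copies $X_1,X_2,\ldots$ of a random vector $X$ with values in a separable real Banach space $\cX\ne\{0\}$. For a fixed $p>1$, put
\[
S_n:=\sum_{i=1}^nX_i,\qquad T_n:=\sum_{i=1}^n\|X_i\|^p,\qquad
W_n:=\frac{S_n}{n^{1-1/p}T_n^{1/p}},
\]
with $W_n:=0$ when $T_n=0$. The large deviation (LD) behavior of $S_n$ depends heavily on the tails of~$X$, and the standard LD principle is stated under exponential moment conditions~\cite{DeZe98}. Self-normalization often makes such conditions unnecessary; see~\cite{deLaSh09} for an account. The basic result is due to Shao~\cite{Sh97}.

\begin{theo}
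\label{T_Shao}
Let $\cX=\R$, and let $\exn X\ge0$ or $\exn|X|^p=\infty$. Put $z^*:=\exn X/(\exn|X|^p)^{1/p}$ if the denominator is finite and $z^*:=0$ otherwise. Then, for non-degenerate $X$ and $z>z^*$,
\begin{multline*}
\lim_{n\to\infty}\frac1n\ln\pr\big(S_n\ge zn^{1-1/p}T_n^{1/p}\big)\\
=\sup_{c\ge0}\inf_{t\ge0}\ln\exn\exp\big\{t\big(cX-z(|X|^p+(p-1)c^{p/(p-1)})/p\big)\big\}.
\end{multline*}
\end{theo}

Dembo and Shao treated large~\cite{DeSh98a} and moderate~\cite{DeSh98b} deviations of self-normalized sums of vectors. They obtained {\em partial\/} LD principles, in which the upper bound is asserted for a restricted class of sets. Jing, Shao and Zhou~\cite{JiShZh08} showed, for real $X$ and $p=2$, that Shao's formula also describes moderate deviations, their main assumption being that $X$ lies in the centered Feller class. These are limit theorems for a fixed distribution. For Hotelling's matrix normalization, which is not considered here, see~\cite{DeSh06} and the recent papers~\cite{JiLiWaZh26,LiShShXu26}.

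Borovkov~\cite{Bo25} interpreted Theorem~\ref{T_Shao} as an LD statement about the random walk $Z_n=(S_n,T_n)$. In Section~4 of that paper he proposed to find the asymptotics of $\pr(W_n\in B)$, for vectors $X$ and Borel sets~$B$, in the same way. There is an obstacle. The sets that $Z_n/n$ has to hit are unbounded and non-convex, and $Z_1$ need not have exponential moments. In this generality, Cram\'er's upper bound for closed sets is known to fail in~$\R^3$~\cite{Di91}.

We solve the problem with logarithmic accuracy, by inequalities that hold for each $n$ and are uniform in the distribution and the dimension. It costs nothing to allow a more general normalizer. From now on, $\zeta=(X,Y)$ has an arbitrary distribution $P$ on the closed convex set
\[
\cZ:=\{(x,y)\in\cX\times\R:\ y\ge\|x\|^p\},
\]
and $Z_n=(S_n,T_n)$ is the sum of $n$ independent copies $\zeta_i=(X_i,Y_i)$ of~$\zeta$. Then $W_n=w(Z_n/n)$, where $w(x,y):=x/y^{1/p}$ and $w(0,0):=0$. Note that $\|w\|\le1$ on~$\cZ$. The main case is $Y=\|X\|^p$.

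Let $\cP$ be the set of distributions $Q$ on $\cZ$ under which $Y$ is integrable. For $Q\in\cP$, denote by $(m_Q,t_Q)$ the mean of $Q$ and by $H(Q)$ its relative entropy with respect to~$P$. Put $w_Q:=w(m_Q,t_Q)$ and
\[
I(B):=\inf\{H(Q):\ Q\in\cP,\ w_Q\in B\},\qquad \inf\varnothing:=\infty.
\]
The space will enter only through the numbers
\[
\rho_n:=\sup\Big\{\frac1n\exn\Big\|\sum_{i=1}^n\sigma_ix_i\Big\|:\ x_i\in\cX,\ \sum_{i=1}^n\|x_i\|^p\le n\Big\},
\]
where the $\sigma_i$ are independent symmetric signs. With $q:=\min\{p,2\}$, one has $\rho_n\le n^{1/q-1}$ in any Hilbert space, and $\rho_n\le\sqrt{2\ln(2d)}\,n^{1/q-1}$ in $\R^d$ with the maximum norm. For the $\ell_p$-norm on $\R^d$, which is the setting of~\cite{Bo25}, $\rho_n\le c_pn^{1/q-1}$ for all~$d$.

Let $B^{+\eta}$ be the set of points at distance at most $\eta$ from~$B$, and let $B^{-\eta}$ be the set of centers of closed balls of radius $\eta$ contained in~$B$. Call $B$ {\em outward\/} if $\lambda B\subset B$ for all $\lambda\ge1$. The complement of any convex set containing the origin is outward. Our main result is that, for every $\ep\in(0,1)$, there is a constant $C$ {\em depending on $\ep$ only\/} such that
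\begin{equation}
\label{main}
(1-\ep)\,nI(B^{+C\rho_n})-C\ \le\ -\ln\pr(W_n\in B)\ \le\ (1+\ep)\,nI(B^{-C\rho_n})+C.
\end{equation}
The left inequality holds for all Borel sets and the right one for all outward Borel sets. As $P$, $B$ and $\cX$ may all depend on~$n$, this covers large and moderate deviations, triangular arrays and growing dimension at once.

Several ingredients are classical. The entropy bound for convex events is Csisz\'ar's~\cite{Cs84}. Locating a mean by a small random subsample is Maurey's empirical method~\cite{Pi81}. Related in spirit are the finite-sample entropy approximations for nonlinear functions of Bernoulli variables in~\cite{ChDe16,El18} and the distribution-free approximations for ordinary real sums in~\cite{HaKl97}. The new point is that, once $S_n/n$ has been located, just {\em two\/} convex sets account for all possible values of~$T_n$.

Sections~\ref{S2} and~\ref{S3} prove the two halves of~\eqref{main}. Section~\ref{S4} gives two-sided bounds for sets that need not be outward but stay away from the origin. Section~\ref{S5} derives the full LD principle for every distribution and, under a second moment condition, a full moderate deviation principle. Section~\ref{S6} shows that the order $\rho_n$ in the upper bound cannot be reduced in infinite dimensions.

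\section{Reduction to convex sets}
\label{S2}

We first collect some standard facts. We write $Qf$ for $\int f\,dQ$, and put $q':=q/(q-1)\ge2$. Taking in the definition of $\rho_n$ either one non-zero vector or $n$ equal ones gives
\begin{equation}
\label{rho_low}
\rho_n\ge n^{-1/q'}/\sqrt3\ge(3n)^{-1/2}.
\end{equation}
If the $\zeta_i$ are independent, not necessarily identically distributed, and $\exn T_n<\infty$, then symmetrization and Jensen's inequality give
\begin{equation}
\label{symm}
\exn\|S_n-\exn S_n\|\le2n\rho_n(\exn T_n/n)^{1/p}.
\end{equation}
For fixed $x_i\in\cX$ and independent indicators $\xi_i$, symmetrization and the contraction principle (see~\cite{LeTa91}) give
\begin{equation}
\label{contr}
\exn\Big\|\sum_i(\xi_i-\exn\xi_i)x_i\Big\|\le\exn\Big\|\sum_i\sigma_ix_i\Big\|.
\end{equation}
Relative entropy does not increase on passing to the partition $\{A,A^c\}$. Hence, for any distribution $R$ on $\cZ^n$ and any Borel set $A$ with $R(A)>0$,
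\begin{equation}
\label{ent}
-\ln P^n(A)\le\frac{H(R\,|\,P^n)+\ln2}{R(A)}.
\end{equation}
The next lemma is Csisz\'ar's bound~\cite{Cs84}.

\begin{lemo}
\label{L_Cs}
{\rm(i)} Let $A\subset\cZ^N$ be a permutation invariant Borel set with $P^N(A)>0$, and let $Q$ be the conditional distribution of $\zeta_1$ given~$A$. Then $P^N(A)\le e^{-NH(Q)}$.

{\rm(ii)} Let $D\subset\cX\times\R$ be closed and convex, and let $H(Q)\ge r$ for all $Q\in\cP$ with mean in~$D$. Then $\pr(Z_N/N\in D)\le e^{-Nr}$.
\end{lemo}

\noindent{\em Proof.} The entropy of $P^N(\,\cdot\,|A)$ relative to $P^N$ equals $-\ln P^N(A)$ and is at least the sum of the relative entropies of its marginals. This is~(i). For~(ii), apply (i) to $A=\{Z_N/N\in D,\ T_N\le M\}$. The resulting $Q$ lies in $\cP$ and has mean $\exn(Z_N/N\,|A)\in D$. Now let $M\to\infty$. \hfill$\Box$

\medskip

Denote by
\[
\widehat\rho_n:=\frac{\exn_{\!\sigma}\|\sum_{i\le n}\sigma_iX_i\|}{n^{1-1/p}T_n^{1/p}}\le\rho_n
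\]
the normalized Rademacher average of the sample, with $0/0:=0$ here and below. Fix a Borel set~$B$, an integer $k\ge4$ and a number $\rho\ge(3n)^{-1/2}$. Put $\eta:=7k^2\rho$ and $r:=I(B^{+3\eta})$. We will prove that
\begin{equation}
\label{upper_gen}
\pr(W_n\in B,\ \widehat\rho_n\le\rho)\le4k\,e^{-(1-2/k)nr}.
\end{equation}
We may assume that $4k^2\rho\le1$. Otherwise $3\eta>2$, so either $B$ misses the unit ball and the probability is zero, or $B^{+3\eta}$ contains that ball. In the latter case $r=0$, as one sees by taking $Q=P(\,\cdot\,|Y\le M)$ with $M\to\infty$.

\medskip
\noindent{\bf Step 1: locating the mean.} Fix a sample with $\widehat\rho_n\le\rho$ and write $(s,t):=Z_n/n$, so that $\|s\|\le t^{1/p}$. Give each index $i\le n$ one of $k$ colors, uniformly and independently of everything else. Let $n_j$ be the number of indices of color~$j$, and let $S^{(j)}$ be the sum of the corresponding~$X_i$. By~\eqref{contr} and the bound $\exn|n_j-n/k|\le\sqrt{n/k}\le n\rho$, the sum
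\[
\sum_{j=1}^k\big(t^{-1/p}\|S^{(j)}-S_n/k\|+|n_j-n/k|\big)
\]
has mean at most $2kn\rho$. Call the coloring {\em good\/} if this sum is at most $4kn\rho$. This happens with probability at least~$1/2$.

Let $\pi$ be a Borel map of $\cX$ into a countable subset of $\cX$ such that $\|\pi(x)-x\|\le\rho\|x\|$. Its only purpose is to avoid measurability questions. Put $a_j:=\pi(kS^{(j)}/n)$, and let $(s_j,t_j)$ be the average of the $N_j:=n-n_j$ vectors $\zeta_i$ whose color is {\em not\/}~$j$.

For a good coloring, $N_j\ge(1-2/k)n\ge n/2$ and $\|kS^{(j)}/n-s\|\le4k^2\rho t^{1/p}\le t^{1/p}$. Hence $\|a_j-s\|\le(4k^2+2)\rho t^{1/p}$. Also,
\[
\|s_j-s\|=\frac{\|(n_j-n/k)s-(S^{(j)}-S_n/k)\|}{N_j}\le8k\rho t^{1/p}\le2k^2\rho t^{1/p}.
\]
Thus
\begin{equation}
\label{located}
\|a_j-s\|\le\eta t^{1/p},\qquad\|s_j-a_j\|\le\eta t^{1/p},\qquad j=1,\ldots,k.
\end{equation}
We have no comparable control of $t_j-t$. However, $\sum_jN_j(t_j-t)=0$, so there are colors $j$ and $l$ with
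\begin{equation}
\label{straddle}
t_j\le t\le t_l.
\end{equation}

\noindent{\bf Step 2: two convex sets.} Since $H$ is convex, so is the set
\[
G:=\{(m_Q,t_Q):\ Q\in\cP,\ H(Q)<r\}.
\]
For $a\in\cX$ and $b\ge0$, introduce the closed convex sets
\begin{align*}
L(a,b)&:=\{(x,y):\ 0\le y\le b,\ \|x-a\|\le\eta b^{1/p}\},\\
U(a,b)&:=\{(x,y):\ y\ge b,\ \|x-a\|\le\eta y^{1/p}\}.
\end{align*}
By~\eqref{located} and~\eqref{straddle}, $(s_j,t_j)\in L(a_j,t)$ and $(s_l,t_l)\in U(a_l,t)$.

We claim that, if $W_n\in B$, at least one of these two sets misses~$G$. Suppose instead that $(x_1,y_1)\in G\cap L(a_j,t)$ and $(x_2,y_2)\in G\cap U(a_l,t)$. Choose $\lambda\in[0,1]$ with $(1-\lambda)y_1+\lambda y_2=t$, and put $x:=(1-\lambda)x_1+\lambda x_2$. Then $(x,t)\in G$. Since $\lambda y_2^{1/p}\le(\lambda y_2)^{1/p}\le t^{1/p}$,
\[
\|x-s\|\le2(1-\lambda)\eta t^{1/p}+\lambda\eta\big(t^{1/p}+y_2^{1/p}\big)\le3\eta t^{1/p}.
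\]
Hence $\|w(x,t)-W_n\|\le3\eta$. So some $Q$ with $H(Q)<r$ has $w_Q\in B^{+3\eta}$, contrary to the definition of~$r$.

\medskip
\noindent{\bf Step 3: the probability bound.} Let $D(a)$ be the union of all those sets $L(a,b)$ and $U(a,b)$, $b\ge0$, that miss~$G$. The sets $L(a,b)$ increase with $b$ and the sets $U(a,b)$ decrease. So $D(a)$ is the union of two increasing sequences of closed convex sets missing~$G$, and Lemma~\ref{L_Cs}(ii) gives
\[
\pr(Z_N/N\in D(a))\le2e^{-Nr},\qquad a\in\cX,\quad N\ge1.
\]
By Steps 1 and 2,
\[
\tfrac12\,\pr(W_n\in B,\ \widehat\rho_n\le\rho)\le\sum_{j=1}^k\pr\big((s_j,t_j)\in D(a_j),\ N_j\ge(1-2/k)n\big).
\]
In the $j$th term, condition on the coloring and on the vectors of color~$j$. Then $a_j$ is fixed, while $(s_j,t_j)$ is the average of $N_j$ independent copies of~$\zeta$. So the term is at most $2e^{-(1-2/k)nr}$, which proves~\eqref{upper_gen}.

Taking $\rho=\rho_n$, we arrive at the following theorem. It contains the left inequality in~\eqref{main}.

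\begin{theo}
\label{T_up}
For every distribution $P$ on $\cZ$, every Borel set $B\subset\cX$ and all integers $n\ge1$, $k\ge4$,
\[
\pr(W_n\in B)\le4k\exp\big\{-(1-2/k)\,n\,I(B^{+21k^2\rho_n})\big\}.
\]
\end{theo}

\section{The lower bound for outward sets}
\label{S3}

The usual lower bound is obtained by sampling from a distribution $Q$ with $w_Q\in B$. This does not work uniformly in~$Q$, because $T_n/n$ need not be close to~$t_Q$. We will modify $Q$ so that, with high probability, $T_n/n$ is at most slightly larger than~$t_Q$. The next lemma gives the price of such a modification.

\begin{lemo}
\label{L_pert}
Let $\ga\in(0,1]$, $K\ge1$ and $Q\in\cP$. Let the distribution $Q'$ have a density $g\le1+\ga$ with respect to $Q$, with $Q(g-1)^2\le K/n$. Then
\[
nH(Q')\le(1+2\ga)\,nH(Q)+c(\ga)K,\qquad
\|m_{Q'}-m_Q\|\le\sqrt{3K}\,\rho_nt_Q^{1/p},
\]
where $c(\ga)$ depends on $\ga$ only.
\end{lemo}

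\noindent{\em Proof.} As $|g-1|\le1$ and $q'\ge2$, H\"older's inequality gives
\[
\|m_{Q'}-m_Q\|\le(Q|g-1|^{q'})^{1/q'}(Q\|X\|^q)^{1/q}\le(K/n)^{1/q'}t_Q^{1/p}.
\]
The second claim now follows from~\eqref{rho_low}.

For the first one, assume $H(Q)<\infty$ and put $f:=dQ/dP$ and $\varphi(u):=u\ln u-u+1$. Then $H(Q)=P\varphi(f)$ and $H(Q')=P\varphi(gf)$, so it suffices to prove that
\begin{equation}
\label{pointwise}
\varphi(gf)\le(1+2\ga)\varphi(f)+c(\ga)f(g-1)^2.
\end{equation}
Choose $f_0\in(0,1/2]$ with $(1+\ga)\varphi(f_0)\ge1$, and $f_1>1$ with $u-1\le\ga\varphi(u)$ for $u\ge f_1$. If $f\le f_0$, then $\varphi(gf)\le1\le(1+\ga)\varphi(f)$. For $f>f_0$, use the identity
\[
\varphi(gf)=g\varphi(f)+f\varphi(g)+(g-1)(f-1)
\]
and the bound $\varphi(g)\le(g-1)^2$. If $f\ge f_1$, the last term is at most $\ga\varphi(f)$. If $f_0<f<f_1$, then $\varphi(f)\ge(f-1)^2/(2f_1)$, so that term is at most $\ga\varphi(f)+f_1f(g-1)^2/(2\ga f_0)$. This gives~\eqref{pointwise}. \hfill$\Box$

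\medskip

Let $B$ be outward and $\ga\in(0,1/4]$. The constants $c_1,c_2,\ldots$ in this section depend on $\ga$ only. Take $Q\in\cP$ with $H(Q)<\infty$ and $w_Q\in B^{-C\rho_n}$, where $C$ will be chosen below. If $t_Q=0$, then $Q$ is the unit mass at the origin, $0\in B$, and $\pr(W_n\in B)\ge\pr(Y=0)^n=e^{-nH(Q)}$. Otherwise we may assume $t_Q=1$, since the change of scale $(x,y)\mapsto(\lambda x,\lambda^py)$ affects none of $W_n$, $w_Q$, $H(Q)$.

Split $Y=Y^\circ+V$, where $Y^\circ:=\min\{Y,1/\ga\}$. Then $Q(V>0)\le\ga$. Put $K:=2/\ga$ and define a function $h$ as follows.

\smallskip
\noindent{\bf Case 1:} $nQ(V>0)\le K$. Put $h:=\ind_{\{V>0\}}$.

\smallskip
\noindent{\bf Case 2:} $nQ(V>0)>K$. Put $h:=\min\{V/\tau,1\}$, with $\tau>0$ chosen by continuity so that $nQh^2=K$.

\smallskip
In both cases $Qh^2\le K/n$ and $b:=Qh\le\min\{\ga,\sqrt{K/n}\}$. Let $Q'$ have density $g:=(1-h)/(1-b)$ with respect to~$Q$. Then $g\le1+2\ga\le3/2$ and $Q(g-1)^2\le2K/n$. By Lemma~\ref{L_pert},
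\begin{equation}
\label{Qprime}
nH(Q')\le(1+4\ga)\,nH(Q)+c_1,\qquad\|m_{Q'}-m_Q\|\le c_1\rho_n.
\end{equation}

Now let $\zeta_1,\ldots,\zeta_n$ be independent with distribution~$Q'$. We claim that each of the inequalities
\begin{equation}
\label{three}
\Big\|\frac{S_n}n-m_Q\Big\|\le c_2\rho_n,\quad
\frac1n\sum_iY_i^\circ\le QY^\circ+\frac{c_2}{\sqrt n},\quad
\frac1n\sum_iV_i\le QV+2b
\end{equation}
fails with probability at most~$\ga$. For the first, use~\eqref{symm}, \eqref{Qprime} and Markov's inequality. For the second, use $|Q'Y^\circ-QY^\circ|\le\ga^{-1}\sqrt{2K/n}$ and Chebyshev's inequality. The third is trivial in Case~1, where $V=0$ almost surely under~$Q'$. In Case~2 we have $Q(Vh)\ge\tau Qh^2=\tau K/n$ and $QV\le1$, so
\[
Q'V=\frac{QV-Q(Vh)}{1-b}\le QV+2b-\frac{\tau K}n.
\]
Moreover, $V=\tau h$ almost surely under $Q'$, whence $nQ'V^2\le3\tau^2K/2$. By Chebyshev's inequality, $\sum_iV_i$ exceeds its mean by more than $\tau K$ with probability at most $3/(2K)\le\ga$. The claim follows.

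When~\eqref{three} holds, $T_n/n\le t^*:=1+c_3/\sqrt n$. By~\eqref{rho_low}, the point $v:=w(S_n/n,t^*)$ is then within $c_4\rho_n$ of $w_Q=m_Q$. So $v\in B$ if $C\ge c_4$. Since $W_n=\lambda v$ for some $\lambda\ge1$, also $W_n\in B$. Applying~\eqref{ent} with $R=(Q')^n$, we get
\[
-\ln\pr(W_n\in B)\le\frac{(1+4\ga)\,nH(Q)+c_1+\ln2}{1-3\ga}.
\]
Choosing $\ga$ small and taking the infimum over $Q$ proves the right inequality in~\eqref{main}.

\begin{theo}
\label{T_low}
For every $\ep>0$ there is a constant $C$, depending on $\ep$ only, such that, for every distribution $P$ on $\cZ$, every $n$ and every outward Borel set~$B$,
\[
\pr(W_n\in B)\ge\exp\big\{-(1+\ep)\,n\,I(B^{-C\rho_n})-C\big\}.
\]
\end{theo}

For the tail of the norm, the rate takes the form found by Shao. For $z,c>0$ and $\theta$ in the dual space $\cX^*$, put
\[
g_{z,\theta,c}:=\theta(X)-\frac zp\big(c^{1-p}Y+(p-1)c\big),\qquad
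J(z):=\inf_{\|\theta\|\le1,\,c>0}\ \sup_{u\ge0}\big(-\ln Pe^{ug_{z,\theta,c}}\big).
\]
We use the Gibbs variational formula: for any continuous affine function $g$ of~$\zeta$,
\begin{equation}
\label{Gibbs}
\sup_{Q\in\cP}\big(Qg-H(Q)\big)=\ln Pe^g.
\end{equation}
The supremum is approached by densities proportional to $e^g\ind_{\{Y\le M\}}$ as $M\to\infty$.

Since $t^{1/p}=\inf_{c>0}(c^{1-p}t+(p-1)c)/p$, one has $\|w_Q\|\ge z$ if and only if $Qg_{z,\theta,c}\ge0$ for some $\|\theta\|\le1$ and $c>0$. So~\eqref{Gibbs} gives $I(\{\|v\|\ge z\})\ge J(z)$. In the other direction, \eqref{Gibbs} and convex duality on the line give
\[
\sup_{u\ge0}(-\ln Pe^{ug})=\lim_{a\downarrow0}\,\inf\{H(Q):\ Q\in\cP,\ Qg\ge-a\}.
\]
For $0<z'<z$, the difference $g_{z',\theta,c}-g_{z,\theta,c}$ is bounded below by a positive constant. Hence $I(\{\|v\|\ge z'\})\le J(z)$. Inserting these bounds in~\eqref{main}, we obtain a finite-sample, dimension-free counterpart of Theorem~\ref{T_Shao}.

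\begin{coro}
For every $\ep\in(0,1)$ there is a constant $C$, depending on $\ep$ only, such that, for all $P$, $n$ and $z>C\rho_n$,
\[
(1-\ep)\,nJ(z-C\rho_n)-C\le-\ln\pr(\|W_n\|\ge z)\le(1+\ep)\,nJ(z+C\rho_n)+C.
\]
\end{coro}

\section{General sets and big jumps}
\label{S4}

Theorem~\ref{T_low} is false for general sets. Let $X$ be a real Pareto variable with finite variance, $p=2$, $Y=X^2$, and let $B$ be a non-degenerate closed interval inside $(0,z^*)$. Consider
\[
Q=(1-\alpha)P+\alpha P(\,\cdot\,|Y>y),\qquad\alpha:=c/\exn(Y|Y>y).
\]
As $y\to\infty$, we have $H(Q)\le-\alpha\ln\pr(Y>y)\to0$, while the mean of $Q$ tends to $(\exn X,\exn Y+c)$. For a suitable $c>0$ this shows that $I(B^{-\eta})=0$ for small~$\eta$. Yet $\pr(W_n\in B)\to0$.

The trouble is that $Q$ asks for $n\alpha$ big jumps, and this number is a small fraction. We will show that, for sets away from the origin, this is the only obstruction. Denoting the fractional part by $\fr$, put
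\[
\Delta_n(Q):=\frac1{nt_Q}\int_0^\infty\fr\big(nQ(Y>y)\big)\,dy\in[0,1].
\]
This is the share of the mean of $T_n$ that comes from fractional numbers of jumps. Fix $\ep\in(0,1)$, put $\delta:=\ep^2/36$ and
\[
I_{n,\ep}(B):=\inf\{H(Q):\ Q\in\cP,\ w_Q\in B,\ \Delta_n(Q)\le\delta\}.
\]
Let $B_+$ (respectively, $B_-$) be the set of all $v$ such that the closed ball with center $v$ and radius $\ep\|v\|$ meets $B$ (respectively, is contained in~$B$).

Throughout this section, $B$ is a Borel subset of $\{\|v\|\ge z\}$ and $C\rho_n\le z\le1$, where $C=C(\ep,p)$ is large enough. By~\eqref{rho_low}, this makes $n$ as large as we need.

\medskip
\noindent{\bf The lower bound.} Take $Q$ with $H(Q)<\infty$, $w_Q\in B_-$ and $\Delta_n(Q)\le\delta$. Rescale so that $t_Q=1$, and note that $\|m_Q\|\ge z$. Let
\[
u(s):=\sup\{y\ge0:\ Q(Y>y)\ge s\},\qquad\sup\varnothing:=0.
\]
On an extended probability space, a vector $\zeta$ with distribution $Q$ can be given a uniform mark $\omega\in(0,1]$ such that $Y=u(\omega)$. Take $n$ independent marked vectors, and put $k:=\lceil\delta^{-2}\rceil<n$. Condition on the event that each interval $((i-1)/n,i/n]$, $i\le k$, contains exactly one mark. This event has probability
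\[
\frac{n!}{n^n}\cdot\frac{(n-k)^{n-k}}{(n-k)!}\ge e^{-k},
\]
because $j!\,e^j/j^j$ increases in~$j$. Let $R$ be the conditional distribution of $(\zeta_1,\ldots,\zeta_n)$. Then $R\le e^kQ^n$, and all marginals of $R$ equal~$Q$. Therefore
\begin{equation}
\label{HR}
H(R\,|\,P^n)=H(R\,|\,Q^n)+nH(Q)\le k+nH(Q).
\end{equation}

Under $R$, the vector $Z_n$ has mean $n(m_Q,1)$ and is distributed as a sum of $n$ independent terms. The first $k$ terms have marks in the $k$ intervals above, and the others have marks in $(k/n,1]$. Since $\int_0^\infty\lfloor nQ(Y>y)\rfloor dy=\sum_{i\le n}u(i/n)$, we have
\[
\sum_{i=1}^nn\int_{(i-1)/n}^{i/n}\big(u(s)-u(i/n)\big)\,ds=n\Delta_n(Q)\le n\delta,
\]
with non-negative integrands. So the contribution of the first $k$ terms to $T_n$ has mean absolute deviation at most $2n\delta$. The other terms are bounded by $u(k/n)\le n/k$, so their sum has variance at most $n^2/k$. Together with~\eqref{symm}, this shows that, under~$R$,
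\[
\exn|T_n/n-1|\le3\delta,\qquad\exn\|S_n/n-m_Q\|\le2\rho_n.
\]
For $C\ge24/\ep^2$, Markov's inequality shows that, with $R$-probability at least $1-\ep/2$, both $|T_n/n-1|\le\ep/3$ and $\|S_n/n-m_Q\|\le\ep\|m_Q\|/3$. Then $\|W_n-w_Q\|\le\ep\|w_Q\|$, so $W_n\in B$. By~\eqref{ent} and~\eqref{HR},
\begin{equation}
\label{gen_low}
-\ln\pr(W_n\in B)\le(1+\ep)\big(nI_{n,\ep}(B_-)+k+\ln2\big).
\end{equation}

\noindent{\bf The upper bound.} Let $\ga>0$ be small, depending on $\ep$, and now put $k:=\lceil1/\ga\rceil$. Below, $O(\ga)$ denotes a number or vector whose norm is at most an absolute constant times~$\ga$.

Fix a sample with $W_n\in B$ and write $(s,t):=Z_n/n$. Select each index independently with probability $\ga^2$, and let $a$ be the sum of the selected $X_i$ divided by $\ga^2n$. Consider three conditions: at most $\ga n$ indices are selected; the selected $Y_i$ sum to at most $\ga T_n$; and $\|a-s\|\le\ga\|s\|$. By Markov's inequality and~\eqref{contr}, each fails with probability at most $\ga$ if $C\ge\ga^{-4}$. So $\pr(W_n\in B)$ is at most twice the probability that $W_n\in B$ and all three conditions hold.

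Fix the selection and the selected vectors. The latter event becomes a permutation invariant Borel set $A\subset\cZ^N$ of values of the $N$ remaining vectors. We may assume that $A\ne\varnothing$, so that $N\ge(1-\ga)n$ and $a\ne0$. On $A$, the average $(s',t')$ of the remaining vectors satisfies
\begin{equation}
\label{onA}
s'=a+O(\ga)\|a\|,\qquad w(a,t')=W_n+O(\ga)\|W_n\|,\qquad W_n\in B.
\end{equation}
In particular, $\|a\|/2\le(t')^{1/p}\le2\|a\|/z$.

We split $A$ into permutation invariant cells by recording two things. The first is the interval $[b,(1+\ga)b)$ containing~$t'$, where $b$ is an integer power of $1+\ga$. The second is, for each of the $k$ largest remaining $Y_i$ in decreasing order, the interval containing it in a grid of mesh $\ga Nb/k$. These $Y_i$ are less than $2Nb$, so there are at most $c(\ga,p)\ln(3/z)$ cells.

Take a cell of positive probability, and let $Q$ be the distribution given by Lemma~\ref{L_Cs}(i). The cell has probability at most $e^{-NH(Q)}$, and
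\[
m_Q=a+O(\ga)\|a\|,\qquad b\le t_Q\le(1+\ga)b.
\]
The quantity $NQ(Y>y)$ is the conditional mean, given the cell, of the number of remaining $Y_i$ exceeding~$y$. For $y\ge y_0:=2Nb/k$, this number is less than~$k$. It is then constant on the cell, unless $y$ lies in the closure of one of the $k$ recorded grid intervals. Hence
\[
\int_{y_0}^\infty\fr\big(NQ(Y>y)\big)\,dy\le\ga Nb,\qquad\kappa:=Q(Y>y_0)\le k/N\le1/2.
\]

To pass from $N$ to $n$, put
\[
Q':=\frac Nn\,Q+\Big(1-\frac Nn\Big)Q(\,\cdot\,|Y\le y_0).
\]
Then $nQ'(Y>y)=NQ(Y>y)$ for $y\ge y_0$, and $Nt_Q/n\le t_{Q'}\le t_Q$. So, for small~$\ga$,
\[
\Delta_n(Q')\le\frac{y_0+\ga Nb}{Nb}\le3\ga\le\delta.
\]
The density $g=dQ'/dQ$ satisfies $g\le1+\ga$ and $Q(g-1)^2\le2\kappa\le4k/n$. By Lemma~\ref{L_pert},
\[
nH(Q')\le(1+2\ga)\,nH(Q)+4kc(\ga),\qquad\|m_{Q'}-m_Q\|\le4\sqrt{12k}\,\rho_n\|a\|/z.
\]
For large $C$ the last expression is at most $\ga\|a\|$. Then~\eqref{onA} gives $w_{Q'}=v+O(\ga)\|v\|$ for some $v\in B$, so $w_{Q'}\in B_+$ for small~$\ga$. Consequently $H(Q')\ge I_{n,\ep}(B_+)$, and the cell has probability at most
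\[
\exp\Big\{-\frac{1-\ga}{1+2\ga}\,nI_{n,\ep}(B_+)+4kc(\ga)\Big\}.
\]
Summing over the cells and recalling~\eqref{gen_low}, we obtain the following result.

\begin{theo}
\label{T_gen}
For every $\ep\in(0,1)$ there is a constant $C$, depending on $\ep$ and $p$ only, with the following property. For every distribution $P$ on $\cZ$, every~$n$, every $z\in[C\rho_n,1]$ and every Borel set $B\subset\{\|v\|\ge z\}$,
\[
(1-\ep)\,nI_{n,\ep}(B_+)-C-\ln\ln\frac3z\ \le\ -\ln\pr(W_n\in B)\ \le\ (1+\ep)\,nI_{n,\ep}(B_-)+C.
\]
\end{theo}

For fixed $z$ the additive errors do not grow with~$n$. So the theorem remains informative when the probability decays only polynomially, as in the example that opened this section.

\section{LD principles for a fixed distribution}
\label{S5}

In spaces such as $\ell_1$ one has $\rho_n=1$, and Theorem~\ref{T_up} says nothing. For a fixed $P$, however, we can use~\eqref{upper_gen}. Denote by $(B)$ and $[B]$ the interior and the closure of~$B$, and define the lower semi-continuous function
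\[
\cI(v):=\lim_{\eta\downarrow0}I(\{v\}^{+\eta}),\qquad v\in\cX.
\]

Fix $r>0$ and $\ga\in(0,1)$. By separability, there is a finite subset $F$ of the unit ball such that the set $\Gamma:=\{\zeta\in\cZ:\operatorname{dist}(w(\zeta),F)>\ga\}$ has $P(\Gamma)\le e^{-(r+1)/\ga}$. Recall that $X=Y^{1/p}w(\zeta)$. We draw two conclusions.

First, if $H(Q)\le r$, then $Q(\Gamma)\le\ga$ by~\eqref{ent}. By H\"older's inequality, $w_Q$ is then within $\ga+\ga^{1-1/p}$ of the convex hull of $F\cup\{0\}$. Thus $\{w_Q:H(Q)\le r\}$ is totally bounded. It follows that $\cI$ has compact level sets and that
\begin{equation}
\label{closure}
\lim_{\eta\downarrow0}I(B^{+\eta})\ge\inf_{[B]}\cI.
\end{equation}

Second, more than $\ga n$ of the $\zeta_i$ fall in $\Gamma$ with probability at most $2^nP(\Gamma)^{\ga n}\le e^{-nr}$. If this does not happen, we bound the terms in $\Gamma$ by H\"older's inequality and group the others by the nearest point of~$F$. As $(\sum_iY_i^{2/p})^{1/2}\le n^{1/q}(T_n/n)^{1/p}$, this gives
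\[
\widehat\rho_n\le\ga^{1-1/p}+\ga+|F|\,n^{1/q-1}.
\]
Hence $n^{-1}\ln\pr(\widehat\rho_n>\rho)\to-\infty$ for every $\rho>0$. Now let $n\to\infty$, then $\rho\downarrow0$, then $k\to\infty$ in~\eqref{upper_gen}. By~\eqref{closure}, we get $\limsup n^{-1}\ln\pr(W_n\in B)\le-\inf_{[B]}\cI$.

For the lower bound, let $w_Q\in(B)$. By the law of large numbers, $Q^n(W_n\in B)\to1$. So~\eqref{ent} gives $\liminf n^{-1}\ln\pr(W_n\in B)\ge-H(Q)$, and it remains to note that $I((B))\le\inf_{(B)}\cI$.

Finally, we express $\cI$ through the rate function of the walk~$Z_n$,
\[
\La(x,y):=\sup_{\theta\in\cX^*,\,\tau\in\R}\big(\theta(x)+\tau y-\ln\exn e^{\theta(X)+\tau Y}\big).
\]
By~\eqref{Gibbs} and the Fenchel--Moreau theorem, $\La$ is the lower semi-continuous hull of the convex function $(x,y)\mapsto\inf\{H(Q):(m_Q,t_Q)=(x,y)\}$. As $w$ is continuous for $y>0$, we get $\cI(v)\le\La(sv,s^p)$ for all $s>0$.

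Conversely, let $v\ne0$ and $\cI(v)<\infty$. Take a sequence of distributions $Q$ with $w_Q\to v$ and $H(Q)\to\cI(v)$. By~\eqref{ent}, there are $0<a<b<\infty$ such that $Q(Y\notin\{0\}\cup[a,b])^{1-1/p}\le\|v\|/2$ along the sequence. H\"older's inequality then gives, eventually,
\[
0<\tfrac13\|v\|\,t_Q^{1/p}\le Q\big(Y^{1/p}\ind_{\{a\le Y\le b\}}\big)\le\min\{b^{1/p},\ a^{1/p-1}t_Q\}.
\]
So $t_Q^{1/p}$ has a limit point $s\in(0,\infty)$, and $\La(sv,s^p)\le\cI(v)$. We have proved that the reduction proposed in~\cite{Bo25} gives the correct rate without any conditions.

\begin{theo}
\label{T_LDP}
For every separable Banach space $\cX$, every distribution $P$ on $\cZ$ and every Borel set $B\subset\cX$,
\[
-\inf_{(B)}\cI\le\liminf_{n\to\infty}\frac1n\ln\pr(W_n\in B)\le\limsup_{n\to\infty}\frac1n\ln\pr(W_n\in B)\le-\inf_{[B]}\cI.
\]
The function $\cI$ has compact level sets, and $\cI(v)=\inf_{s>0}\La(sv,s^p)$ for $v\ne0$.
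\end{theo}

We turn to moderate deviations. Let $p=2$, $Y=\|X\|^2$, $\exn X=0$ and $\exn Y=1$. Let $z=z_n\to0$ with $z_n/\rho_n\to\infty$, so that $nz^2\to\infty$ by~\eqref{rho_low}. Introduce the Gaussian rate function
\[
\cI_0(v):=\inf\{Pu^2/2:\ u\in L^2(P),\ P(uX)=v\}.
\]
The operator $u\mapsto P(uX)$ is compact, because $X$ is an $L^2$-limit of simple vectors. So the level sets of $\cI_0$ are compact convex sets containing the origin.

Let $u$ be bounded with $Pu=0$, and let $Q$ have density $1+zu$. Then $H(Q)=z^2Pu^2/2+o(z^2)$. Under $Q^n$, we have $T_n/n\to1$ in probability by uniform integrability, and $S_n/(nz)\to P(uX)$ in probability by~\eqref{symm}. Centering $u$ does not change $P(uX)$, and bounded functions are dense in $L^2(P)$. So~\eqref{ent} gives the LD lower bound for $W_n/z$ on open sets, with speed $nz^2$ and rate~$\cI_0$.

For the upper bound on a closed set $F$, apply Theorem~\ref{T_up} to $B=zF$ with $k$ large and fixed. As $\rho_n=o(z)$, it suffices to show the following: if $H(Q)\le rz^2$ along a sequence, then, for any $\ga>0$, the distance from $w_Q/z$ to the compact set $\{\cI_0\le(1+\ga)r\}$ tends to zero.

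Put $f:=dQ/dP$ and $u:=z^{-1}(f-1)\ind_{\{f\le1+\ga\}}$. Since $\varphi(f)\ge(f-1)^2/(2+2\ga)$ for $f\le1+\ga$, we have $Pu^2/2\le(1+\ga)r$. Also $P(f>1+\ga)=O(z^2)$ and, for $M>\max\{e,1+\ga\}$, $Q(f>M)\le rz^2/(\ln M-1)$. By the Cauchy--Schwarz inequality and the integrability of $\|X\|^2$,
\begin{align*}
\|m_Q-zP(uX)\|&\le M\,P\big(\|X\|\ind_{\{f>1+\ga\}}\big)+Q\big(\|X\|\ind_{\{f>M\}}\big)\\
&\le o(z)+z\Big(\frac{rt_Q}{\ln M-1}\Big)^{1/2}.
\end{align*}
As $Q\to P$ in total variation, $\liminf t_Q\ge1$. Since $M$ is arbitrary, we conclude that $w_Q/z=t_Q^{-1/2}P(uX)+o(1)$. This proves the claim and hence the following theorem.

\begin{theo}
\label{T_MDP}
Let $p=2$, $Y=\|X\|^2$, $\exn X=0$ and $\exn\|X\|^2=1$. If $z_n\to0$ and $z_n/\rho_n\to\infty$, then $W_n/z_n$ satisfies the full LD principle with speed $nz_n^2$ and rate function~$\cI_0$.
\end{theo}

In a Hilbert space, or any space of type~2, this covers the whole range $n^{-1/2}\ll z_n\ll1$. The corresponding statement for $S_n$ needs further tail conditions~\cite{Le92}.

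\section{On the width of the neighborhoods}
\label{S6}

We finish by showing that $\rho_n$ is the right scale in Theorem~\ref{T_up}. Let $\cX$ be infinite-dimensional and $Y=\|X\|^p$. Suppose that, for some $a,C>0$ and $\eta_n=o(\rho_n)$,
\begin{equation}
\label{false}
\pr(W_n\in B)\le C\exp\{-a\,nI(B^{+\eta_n})\}
\end{equation}
for all $n$, all Borel sets $B$ and all symmetric~$X$. We will reach a contradiction in two steps.

\medskip
\noindent{\bf Step 1: $\rho_n=O(n^{-1/q'})$.} Let $X$ be symmetric and $H(Q)<\infty$. Let $\overline Q$ be the average of $Q$ and its image under $x\mapsto-x$. Then $dQ/d\overline Q=1+u$ with an odd function $u$, $|u|\le1$. Since $d\overline Q/dP$ is even,
\[
H(Q)=H(Q\,|\,\overline Q)+H(\overline Q)\ge\overline Qu^2/2.
\]
Also $m_Q=\overline Q(uX)$, so $\|w_Q\|\le(\overline Qu^2)^{1/q'}$ by H\"older's inequality. Therefore
\begin{equation}
\label{sym_rate}
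I(\{\|v\|\ge z\})\ge z^{q'}/2,\qquad z>0.
\end{equation}

Choose $x_1,\ldots,x_n$ with $\sum_j\|x_j\|^p\le n$ and $\exn\|\sum_j\sigma_jx_j\|\ge n\rho_n/2$. Let $X=\pm x_j$, with the sign and the index chosen uniformly. Then $S_n=\sum_j\xi_jx_j$, where the distribution of $(\xi_j)$ is invariant under permutations and sign changes. The first index is drawn exactly once with probability at least $1/e$, so $\exn|\xi_1|\ge1/e$. By Jensen's inequality, $\exn\|S_n\|\ge n\rho_n/(2e)$.

Kahane's inequality~\cite{LeTa91} bounds the $L^p$-norm of a Rademacher sum by $K_p$ times its $L^1$-norm. Applied conditionally on the indices drawn, it gives $\exn\|S_n\|^p\le(K_pn\rho_n)^p$, because $\exn T_n\le n$. The Paley--Zygmund inequality for $\|S_n\|$ and Markov's inequality for $T_n$ now give
\[
\pr(\|W_n\|\ge c\rho_n)\ge c
\]
with $c=c(p)>0$. Comparing this with~\eqref{false} and~\eqref{sym_rate}, we see that $n\rho_n^{q'}$ is bounded.

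\medskip
\noindent{\bf Step 2: the contradiction.} By Step~1, we can fix $n$ with $\eta_n\le n^{-1/q'}/4$. By Dvoretzky's theorem~\cite{LeTa91}, for every $M$ there are unit vectors $e_1,\ldots,e_M\in\cX$ such that $\|x\|\ge|x|/2$ on their span. Here $|\cdot|$ is the Euclidean norm for which the $e_j$ are orthonormal.

Put $m:=n$ if $p\ge2$ and $m:=1$ otherwise. Let $X$ be uniform on $\{\pm e_j\}$ with probability $m/n$, and zero otherwise. Let $B$ be the finite set of vectors
\[
v=n^{1/p-1}m^{-1/p}e_A,\qquad e_A:=\sum_{x\in A}x,
\]
where $A$ consists of $m$ vectors $\pm e_j$ with distinct indices. Each such $v$ has $|v|=n^{-1/q'}$, and $\pr(W_n\in B)\ge1/3$ for large~$M$.

If $H(Q)<\infty$ and $\|w_Q-v\|\le\eta_n$, then $|w_Q-v|\le|v|/2$. Since $\langle m_Q,e_A\rangle\le Q(X\in A)\le t_Q$, it follows that
\[
Q(X\in A)^{1-1/p}\ge\langle w_Q,e_A\rangle\ge\tfrac12\langle v,e_A\rangle=\tfrac12(m/n)^{1-1/p}.
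\]
On the other hand, $\pr(X\in A)\le n/M$. By~\eqref{ent}, $I(B^{+\eta_n})\to\infty$ as $M\to\infty$, which contradicts~\eqref{false}. Thus we have established our last result.

\begin{theo}
Let $\cX$ be infinite-dimensional, $Y=\|X\|^p$ and $\eta_n=o(\rho_n)$. Then there are no constants $a,C>0$ such that~\eqref{false} holds for all~$n$, all Borel sets $B$ and all symmetric distributions of~$X$.
\end{theo}

\end{document}
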